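# Minimax Regret for Neural Active Learning under a Label Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the optimal dimension-free regret of streaming active learning with over-parameterized ReLU networks of fixed depth. A single algorithm, given the horizon $T$ and a label budget $N$, attains this regret for every noise profile, function norm and approximation error. If the class probabilities have Neural Tangent Kernel norm at most $S$ and Tsybakov exponent $\alpha$, the optimal regret is

$$\widetilde\Theta\Big(T\,(S^2/T)^{\frac{1+\alpha}{4+\alpha}}+T\,(S^2/N)^{\min\{1,\frac{1+\alpha}{4}\}}\Big).$$

This improves the bound of Ban et al. (2022), which is linear in $T$ under label noise. For every $\alpha>0$, it also improves the dimension-free rate that follows from Sekhari et al. (2023). With a general online regression oracle and $\alpha\le1$, the same method removes the eluder dimension from the label complexity.

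## 1 Introduction

Neural networks are expensive to supervise, and active learning tries to lower this cost by choosing which labels to request. We study the streaming version of the problem. Instances arrive one at a time, and the learner must classify each one and decide immediately whether to ask for its label.

Wang et al. [18] analyzed this problem through the Neural Tangent Kernel (NTK). Their bounds grow with $L_H=\log\det(\mathbf I+\mathbf H)$, where $\mathbf H$ is the NTK matrix of the data, and $L_H$ can be linear in $T$. Ban, Zhang, Tong, Banerjee and He [6] stated a bound without $L_H$:

$$\mathbf R_T\le\widetilde O\big(\sqrt T\,(1+L\nu+\sqrt\mu)\big),\qquad \mathbf N_T\le O(T).\tag{1.1}$$

Here $\mathbf R_T$ is the regret, $\mathbf N_T$ is the number of labels, and $L$ is the depth. The term $\mu$ is the least cumulative squared training error within distance $\nu/\sqrt m$ of the initialization, at width $m$.

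Three features of (1.1) motivate our work. First, $\mu$ is measured against observed labels, so a constant Bayes error makes the bound linear in $T$. Second, the bound stays above $\sqrt T$ on easy problems. Third, it allows every label to be queried.

### 1.1 Main contributions

We propose an algorithm, CASCADE, with the following guarantees.

1. It has an instance-dependent regret bound for every budget $N$. The bound involves neither the input dimension nor $L_H$, and it separates approximation error from label noise (Theorem 4.1).
2. In terms of training error, its regret is $\widetilde O((1+L\nu^2+\mu)T/N)$ (Corollary 4.1).
3. It is minimax optimal for every noise profile, without knowing the profile, the norm or the approximation error (Theorem 4.2).
4. With an online regression oracle in place of the network, it improves the label bounds of [17, 18] for $0<\alpha\le1$ (Theorem 4.3).

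### 1.2 Related Work

Sekhari et al. [17] reduce selective sampling to online regression, with a label bound that involves the eluder dimension. Ganju et al. [13] use offline regression and a disagreement coefficient. Zhu and Nowak [20] study neural active learning over smoothness classes, and Cabannes et al. [8] obtain fast passive kernel rates under additional regularity assumptions. Ban et al. [7] state dimension-free rates faster than ours, which our lower bound rules out (Remark 4.2).

Our exponents have precedents. Audibert and Tsybakov [4] obtain the passive exponent $\frac{1+\alpha}{2+\alpha+p}$ for classes with sup-norm entropy $\epsilon^{-p}$, and ours corresponds to $p=2$. Hanneke and Yang [15] found a similar change of regime in the label complexity of VC classes with large star number. Abe and Long [1] proved a $T^{3/4}$ lower bound for dimension-free linear bandits. Our hard instances build on the ideas of [1, 15].

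We also borrow four tools:

- Levels trained on disjoint labels come from Auer [5]; see [14] for pool-based active learning.
- Treating bias and label noise separately follows [10].
- The descent inequality adapts the Widrow–Hoff analysis of [11].
- The gates are a variant of $(\mathcal A,\mathcal B)$-Prod [16].

Sections 2 and 3 describe the problem and the algorithm, and Section 4 states the guarantees. The proofs are in the Appendix.

## 2 Problem Definition

Let $T,k\ge2$ and $1\le N\le T$. The instances $\mathbf x_1,\dots,\mathbf x_T\in\mathbb R^d$ are either i.i.d. or fixed in advance. Given the instances, the labels $y_t\in[k]$ are independent, with unknown probability vectors $\mathbf h_t=\mathbf h(\mathbf x_t)$. As in [6, 18], the context $\mathbf x_{t,i}\in\mathbb R^{dk}$ has $\mathbf x_t$ in block $i$ and zeros elsewhere. We write $\mathbf e_i$ for a standard basis vector and $\|\cdot\|$ for the Euclidean or operator norm.

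In round $t$, the learner sees $\mathbf x_t$, predicts according to a distribution $\mathbf q_t$ on $[k]$, and may then query $y_t$. The excess 0-1 loss of a distribution $\mathbf q$ is

$$\Delta_t(\mathbf q)=\max_i\mathbf h_t[i]-\langle\mathbf q,\mathbf h_t\rangle.$$

**Definition 2.1 (Regret).** The conditional regret [18] is $\widetilde{\mathbf R}_T=\sum_t\Delta_t(\mathbf q_t)$. For i.i.d. instances, the cumulative population regret [6] is $\mathbf R_T=\sum_t\mathbb E_{\mathbf x_t}[\Delta_t(\mathbf q_t)]$, where each expectation is conditional on the past.

**Definition 2.2 (Margin counts).** Let $\operatorname{gap}(\mathbf v)$ be the largest coordinate of $\mathbf v$ minus the second largest. For $u\in(0,1]$, let $T_u=|\{t:\operatorname{gap}(\mathbf h_t)\le u\}|$. In particular, $T_1=T$.

**Remark 2.1.** A uniform mixture of the learner's $T$ prediction rules has excess risk $\mathbf R_T/T$. Our regret bounds therefore also control the error on unseen data.

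## 3 Proposed Algorithms

CASCADE has $J$ levels. Given a confidence parameter $\delta\in(0,1)$, set

$$J=\lceil\log_2T\rceil,\quad \Lambda=\log\frac{16kT^2}{\delta},\quad N_0=\Big\lceil\frac N{16J}\Big\rceil,\quad \epsilon_j=2^{-j},\quad \eta_j=\frac{\epsilon_j^2}{128\Lambda}.$$

*Networks.* We use the ReLU network

$$f(\mathbf z;\theta)=\sqrt m\,\mathbf W_L\sigma(\mathbf W_{L-1}\cdots\sigma(\mathbf W_1\mathbf z))$$

of width $m$ and depth $L\ge2$. The initialization $\theta_0$ has independent $\mathcal N(0,2/m)$ entries, except for $\mathcal N(0,1/m)$ entries in $\mathbf W_L$. The factor $\sqrt m$ follows [7, 9, 18]. It is not displayed in [6], but without it every output within radius $\nu/\sqrt m$ tends to zero as $m$ grows.

Let $C_0$ be the absolute constant of Lemma 6.6. Define $F_t(w)\in\mathbb R^k$ by

$$F_t(w)[i]=f\Big(\mathbf x_{t,i};\theta_0+\frac{w}{C_0\sqrt{mL}}\Big)-\chi f(\mathbf x_{t,i};\theta_0).$$

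The choice $\chi=0$ gives the plain network, and $\chi=1$ gives the centered one. Let $D_t(w)$ be the Jacobian of $F_t$.

*Updates.* Each label triggers one preconditioned gradient step, using

$$\Gamma_\eta(D)=\eta D^\top(\mathbf I+\eta DD^\top)^{-1}.$$

Only a $k\times k$ system is solved. The step size $\eta_j$ keeps the effect of label noise below $\epsilon_j/16$ at every instance, whatever the dimension.

*Routing and gates.* A level passes an instance on when its two best scores are close. Deep levels may have too few labels to be useful. Each level therefore learns a gate that mixes its own prediction with the one returned from below.

**Algorithm 1 (CASCADE).** Initialize $w_j=0$, $V_j=1$ and the phase $s_j=0$ for all $j\in[J]$. In round $t$:

1. For $j=1,2,\dots$, compute $\widehat{\mathbf h}_{j,t}=F_t(w_j)$ and a maximizing class $i_{j,t}$. Stop at the first level $\ell$ with $\operatorname{gap}(\widehat{\mathbf h}_{\ell,t})>\epsilon_\ell/2$ or $\ell=J$. Levels $1,\dots,\ell$ are *visited*.
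2. Set $\mathbf q_{\ell,t}=\mathbf e_{i_{\ell,t}}$. For $j=\ell-1,\dots,1$, set $\pi_{j,t}=V_j/(1+V_j)$ and
$$\mathbf q_{j,t}=\pi_{j,t}\mathbf e_{i_{j,t}}+(1-\pi_{j,t})\mathbf q_{j+1,t}.$$
Predict with $\mathbf q_t=\mathbf q_{1,t}$.
3. Draw $o_t\in[J]$ and $\upsilon_t\in[0,1]$ uniformly and independently, and put $j=o_t$. If $j\le\ell$, $\upsilon_t\le2^{-s_j}$, and fewer than $N$ labels have been used, query $y_t$ and update
$$w_j\leftarrow w_j-\Gamma_{\eta_j}(D_t(w_j))\,(F_t(w_j)-\mathbf e_{y_t}).$$
If the label was queried and $j<\ell$, also update
$$V_j\leftarrow V_j\Big(1+\frac{\epsilon_j}4\big(\mathbf e_{i_{j,t}}[y_t]-\mathbf q_{j+1,t}[y_t]-\epsilon_j\big)\Big).$$
4. Each level $j$ that has now had $2^{s_j}N_0$ visits in its current phase increases $s_j$ by one and resets $w_j=0$, $V_j=1$.

## 4 Regret Analysis

**Assumption 4.1.** All instances have unit norm, and $m\ge\operatorname{poly}(T,k,L,\log(1/\delta))$ for a sufficiently large fixed polynomial.

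A *comparator* is a parameter $w^*$ chosen as any measurable function of $\theta_0$, the instances and the labels. The algorithm does not know it. Its approximation error and size are

$$A=\sum_{t=1}^T\|F_t(w^*)-\mathbf h_t\|^2,\qquad S=\max\Big\{1,\ \|w^*\|,\ \max_t\|F_t(w^*)-\mathbf h_t\|\Big\}.$$

Let $\mathcal U=\{1,2^{-1},\dots,2^{-J}\}$. Throughout, $C$ denotes an absolute constant and $\widetilde O$ hides powers of $\Lambda$.

**Theorem 4.1.** Under Assumption 4.1, Algorithm 1 queries at most $N$ labels. For every comparator, with probability at least $1-\delta$,

$$\widetilde{\mathbf R}_T\le CJ^3\Lambda\cdot\max_{u\in\mathcal U}\ \min\Big\{uT_u,\ \frac Au+\frac{S^2}{u^3}\Big(1+\frac{T_u}N\Big)\Big\}.\tag{4.1}$$

For i.i.d. instances, the same bound holds for $\mathbf R_T$.

To compare with (1.1), we express this bound through the training error.

**Corollary 4.1.** Suppose the comparator network lies within distance $\nu/\sqrt m$ of $\theta_0$. Let $\mu=\sum_t\|F_t(w^*)-\mathbf e_{y_t}\|^2$, and let $\mu_\infty\le\mu$ be the largest summand. With probability at least $1-2\delta$, both regrets are at most

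$$\widetilde O\big(\mu+(1+L\nu^2+\mu_\infty)\,T/N\big).$$

**Comparison with [6].** The $\mu$ of [6] is defined along the run of their two-network algorithm, on the predicted and Bayes classes. It has no literal meaning for another algorithm. We use its algorithm-independent counterpart, the training error of the network class summed over the $k$ classes.

With this reading, put $Y=1+L\nu^2+\mu$. The bound (1.1) has order at least $\sqrt{TY}$ and allows $T$ labels. CASCADE has regret $\widetilde O(Y)$ with $T$ labels, and regret $\widetilde O(\sqrt{TY})$ with only $\sqrt{TY}$ labels.

The full-label case of the corollary is in the spirit of [11]. The main gain is under label noise. Section 7 shows that a constant Bayes error forces $Y=\Omega(T)$, whereas (4.1) remains optimal in the following sense.

Let $\mathcal H$ be the reproducing kernel Hilbert space of the depth-$L$ NTK. For $g\in\mathcal H$, let $\mathbf g(\mathbf x)\in\mathbb R^k$ collect the values of $g$ on the contexts of $\mathbf x$. A *noise profile* is a nondecreasing function $\psi:(0,1]\to[0,1]$ with $\psi(1)=1$.

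For $S\ge1$ and $a\ge0$, the class $\mathcal P(S,a,\psi)$ consists of the distributions on unit instances and labels, in any dimension, such that:

- $\mathbb P(\operatorname{gap}(\mathbf h(\mathbf x))\le u)\le\psi(u)$ for all $u\in(0,1]$;
- some $g$ with $\|g\|_{\mathcal H}\le S$ satisfies $\mathbb E\|\mathbf g(\mathbf x)-\mathbf h(\mathbf x)\|^2\le a$, and $\|\mathbf g(\mathbf x)-\mathbf h(\mathbf x)\|\le S$ almost surely.

Define

$$\mathfrak r=\sup_{0<u\le1}\min\Big\{u\psi(u),\ \frac au+\frac{S^2}{u^3}\Big(\frac1T+\frac{\psi(u)}N\Big)\Big\}.$$

**Theorem 4.2.**

1. Under Assumption 4.1, on every distribution in $\mathcal P(S,a,\psi)$, Algorithm 1 with $\chi=1$ has $\mathbf R_T\le CLJ^3\Lambda^2\,T\mathfrak r$ with probability at least $1-2\delta$.
2. Let $S^2\ge2^{L+3}$. Every algorithm that queries at most $N$ labels in expectation has $\mathbb E\,\mathbf R_T\ge2^{-L}T\mathfrak r/C$ on some distribution in $\mathcal P(S,a,\psi)$ with $d=O(T)$.

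**Corollary 4.2.** Let $a\le1$ and $S^2\le N$. For Tsybakov noise, $\psi(u)=\min\{1,cu^\alpha\}$ with a constant $c\ge1$,

$$\mathfrak r\asymp a^{\frac{1+\alpha}{2+\alpha}}+\Big(\frac{S^2}T\Big)^{\frac{1+\alpha}{4+\alpha}}+\Big(\frac{S^2}N\Big)^{\min\{1,\frac{1+\alpha}4\}}.$$

For a hard margin, $\psi(u)=\mathbb 1\{u\ge\epsilon\}$, with $a=0$ and $N\ge S^2/\epsilon^4$, we have $\mathfrak r\asymp S^2/(N\epsilon^3)$.

**Remark 4.1.** Given an online regression oracle with regret $\mathrm{Reg}$, the regret bound of [17] is $\widetilde O(\inf_u\{uT_u+\mathrm{Reg}/u\})$. On a Hilbert ball of unrestricted dimension, $\mathrm{Reg}$ has order $\sqrt T$ and the eluder dimension is unbounded. For fixed $S,k,L$ and $a=0$, the dimension-free guarantees compare as follows, up to logarithms.

| | Regret, exponent $\alpha$ | Labels for that regret | Regret, hard margin, $N=T$ |
|---|---|---|---|
| [6], noisy labels | $T$ | $T$ | $T$ |
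| [17] | $T^{\frac{3+\alpha}{4+2\alpha}}$ | $T$ | $\sqrt T/\epsilon$ |
| CASCADE | $T^{\frac3{4+\alpha}}$ | $T^{\frac{\max\{4,1+\alpha\}}{4+\alpha}}$ | $1/\epsilon^3$ |

By Theorem 4.2, every entry of the last row is optimal for large $T$.

**Remark 4.2.** Theorem 5.1 of [7] states regret $\widetilde O(T^{1/(2+\alpha)})$ when $\mathbf h^\top\mathbf H^{-1}\mathbf h$ is bounded and $\mathbf H\succeq\lambda_0\mathbf I$. Since $\frac1{2+\alpha}<\frac3{4+\alpha}$, no algorithm has this guarantee. Section 8.3 checks that the eigenvalue condition does not exclude our hard instances.

Likewise, Corollary 4.2 with $\epsilon=1$ gives $N\cdot\mathbb E\,\mathbf R_T=\Omega(T)$ even for deterministic labels. Regret and label count therefore cannot both be logarithmic, as in Theorem 4.2 of [6], on the basis of norm and margin alone.

The cascade also works without networks. An *online regression oracle* deterministically predicts a probability vector $\widehat{\mathbf h}_t$ from $\mathbf x_t$ and the examples it has received. Suppose that, on every subsequence of the stream,

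$$\sum_t\big(\|\widehat{\mathbf h}_t-\mathbf e_{y_t}\|^2-\|\mathbf h_t-\mathbf e_{y_t}\|^2\big)\le\mathrm{Reg},\qquad\text{where }\mathrm{Reg}\ge1.$$

**Theorem 4.3.** Replace each network in Algorithm 1 by a copy of such an oracle, restarted in each phase. With probability at least $1-\delta$,

$$\widetilde{\mathbf R}_T\le CJ^3\Lambda\cdot\max_{u\in\mathcal U}\min\Big\{uT_u,\ \frac{\mathrm{Reg}}u\Big(1+\frac{T_u}N\Big)\Big\}.$$

For i.i.d. instances, the same bound holds for $\mathbf R_T$. In particular, under Tsybakov noise with $\alpha\le1$ and $\mathrm{Reg}\le T$, every budget $N\ge\mathrm{Reg}^{\frac\alpha{2+\alpha}}T^{\frac2{2+\alpha}}$ gives regret $\widetilde O(\mathrm{Reg}^{\frac{1+\alpha}{2+\alpha}}T^{\frac1{2+\alpha}})$.

**Remark 4.3.** This is the regret of [17], whose label bound has an additional factor $\mathfrak E^{\alpha/(2+\alpha)}$, with $\mathfrak E$ the eluder dimension.

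For $k=2$ and class probabilities of NTK norm at most $S$, the clipped kernel Vovk–Azoury–Warmuth forecaster has $\mathrm{Reg}\le2(S^2+L_H)$ [12, Theorem 11.8]. For $\alpha\le1$, this replaces $L_H(L_H+S^2)$ by $L_H+S^2$ in both bounds of [18]. For $\alpha>1$ and small $\mathfrak E$ or $L_H$, the label bounds of [17, 18] can be better than ours.

## 5 Conclusion

We have characterized the dimension-free trade-off between regret and labels in neural active learning, and shown that one adaptive algorithm attains it. The bounds match up to logarithms and factors depending on the depth. As in [6], the analysis requires polynomial width. The results are theoretical, and we report no experiments.

# Appendix

Section 6 proves Theorems 4.1 and 4.3, followed by the lemmas they use. Section 7 proves the corollaries, and Section 8 proves Theorem 4.2.

## 6 Proofs of Theorems 4.1 and 4.3

Both bounds have the form $CJ^3\Lambda\rho$, where

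$$\rho=\max_{u\in\mathcal U}\min\{uT_u,G(u)\},\qquad G(u)=\frac Au+\frac Z{u^{1+\beta}}\Big(1+\frac{T_u}N\Big).$$

For Theorem 4.1, $(Z,\beta)=(S^2,2)$. For Theorem 4.3, $(A,Z,\beta)=(0,\mathrm{Reg},0)$. Taking $u=1$ gives $\rho\ge T/N\ge1$. Since the regret is at most $T$, we may assume $N\ge16J\Lambda$.

We analyze the algorithm *with the budget check removed*. Lemma 6.1 shows that, with high probability, this does not change the run.

Let $U_j$ be the set of rounds that visit level $j$, and let $n_j=|U_j|$. Then $U_1=[T]$ and

$$U_{j+1}=\{t\in U_j:\operatorname{gap}(\widehat{\mathbf h}_{j,t})\le\epsilon_j/2\}.$$

This formula also defines $U_{J+1}$. In phase $s$, a level queries each visit with probability $p_s=2^{-s}/J$. Let $P_j=\sum_s1/p_s$, summed over the nonempty phases of level $j$. An *exception* is an event of probability at most $e^{-\Lambda}$.

### 6.1 Proof of the theorems

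Lemmas 6.1–6.3 hold outside at most $1+2kTJ+8J^2$ exceptions and, for networks, the complement of the event $\mathcal E$ of Section 6.3. For i.i.d. instances, Lemma 6.4 gives $\mathbf R_T\le2\widetilde{\mathbf R}_T+4\Lambda$ outside one more exception. The total failure probability is at most $7kT^2e^{-\Lambda}+\delta/2\le\delta$. The rest of the argument is deterministic.

We may assume $\rho<T$, so that $G(1)\le\rho$. Put

$$K=2^{21}J^2\Lambda,\qquad E_j=\frac A{\epsilon_j}+\frac Z{\epsilon_j^{1+\beta}}\Big(1+\frac{n_j}N\Big).$$

With $b_{j,t}$ and $Q_j$ as in Lemma 6.2, Lemmas 6.1 and 6.2 give

$$64Q_j/\epsilon_j\le KE_j,\qquad12\Lambda P_j/\epsilon_j\le KE_j.\tag{6.1}$$

*Step 1: one level.* Call $t\in U_j$ bad if $b_{j,t}\ge\epsilon_j/8$. There are at most $64Q_j/\epsilon_j^2$ bad rounds. In a bad round,

$$\Delta_t(\mathbf e_{i_{j,t}})\le\min\{1,\,2b_{j,t}+\epsilon_j/4\}\le4\min\{b_{j,t},1\}\le\frac{32}{\epsilon_j}\min\{b_{j,t},1\}^2.$$

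These losses therefore sum to at most $KE_j$.

In any other round of $U_j$, we have $\|\widehat{\mathbf h}_{j,t}-\mathbf h_t\|_\infty\le\epsilon_j/4$. If $t\notin U_{j+1}$, then $i_{j,t}$ is the Bayes class. If $t\in U_{j+1}$, then $\Delta_t(\mathbf e_{i_{j,t}})\le\epsilon_j/2$ and $\operatorname{gap}(\mathbf h_t)\le\epsilon_j$. Hence

$$n_{j+1}\le T_{\epsilon_j}+KE_j/\epsilon_j.\tag{6.2}$$

*Step 2: the gates.* Let $\mathcal R_j=\sum_{t\in U_j}\Delta_t(\mathbf q_{j,t})$, so that $\mathcal R_1=\widetilde{\mathbf R}_T$. For $j<J$ and $t\in U_{j+1}$, put

$$\gamma_{j,t}=\Delta_t(\mathbf q_{j+1,t})-\Delta_t(\mathbf e_{i_{j,t}}).$$

Then

$$\Delta_t(\mathbf q_{j,t})=\Delta_t(\mathbf q_{j+1,t})-\pi_{j,t}\gamma_{j,t}=\Delta_t(\mathbf e_{i_{j,t}})+(1-\pi_{j,t})\gamma_{j,t}.$$

Apply Lemma 6.3 to each of these two expressions, and use Step 1 and (6.1). This gives

$$\mathcal R_j\le\mathcal R_{j+1}+2KE_j,\tag{6.3}$$

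$$\mathcal R_j\le4\epsilon_jn_{j+1}+2KE_j\le4\epsilon_jT_{\epsilon_j}+6KE_j.\tag{6.4}$$

For $j=J$, inequality (6.4) follows from Step 1 alone.

*Step 3: the critical level.* Let $j^*$ be the first $j\ge1$ with $\epsilon_jT_{\epsilon_j}\le16K\rho$. It exists because $\epsilon_JT\le1$.

For $j<j^*$, we have $\epsilon_jT_{\epsilon_j}>\rho$, so the definition of $\rho$ forces $G(\epsilon_j)\le\rho$. In particular,

$$\frac{ZT_{\epsilon_j}}{N\epsilon_j^{1+\beta}}\le\rho<\frac{\epsilon_jT_{\epsilon_j}}{16K},\qquad\text{so}\qquad\frac{8KZ}{N\epsilon_j^{2+\beta}}<\frac12.$$

Substituting (6.2) into the definition of $E_{j+1}$ gives

$$E_{j+1}\le8G(\epsilon_j)+\frac{8KZ}{N\epsilon_j^{2+\beta}}E_j\le8\rho+\frac{E_j}2.$$

Since $E_1\le8G(1)\le8\rho$, it follows that $E_j\le16\rho$ for all $j\le j^*$. Using (6.3) for $j<j^*$ and (6.4) at $j^*$, we obtain $\widetilde{\mathbf R}_T\le160JK\rho$. This proves both general bounds.

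For the last statement of Theorem 4.3, Lemma 6.4 gives $T_u\le2cTu^\alpha+\Lambda$ on $\mathcal U$ outside $J$ further exceptions. These fit within $\delta$, because $\mathcal E$ is not needed for oracles. Put $u_0=(\mathrm{Reg}/T)^{1/(2+\alpha)}$, so that $N\ge\mathrm{Reg}/u_0^2$. For $u\le u_0$, we have $uT_u=\widetilde O(Tu_0^{1+\alpha})$. For $u>u_0$, the same bound holds for $G(u)$, since $\alpha\le1$. ∎

### 6.2 Main Lemmas

**Lemma 6.1 (Label complexity).** Each level has at most $2J$ nonempty phases, and $P_j\le32J^2(1+n_j/N)$. Outside one exception, at most $N$ labels are queried.

*Proof.* If $s$ is the last nonempty phase of level $j$, then $N_0(2^s-1)<n_j\le T$. Hence $s\le J$ and

$$P_j=J(2^{s+1}-1)\le J(1+2n_j/N_0)\le32J^2(1+n_j/N).$$

The query probabilities in one phase sum to at most $N_0/J$. Over all levels and phases, they sum to at most $2JN_0\le N/4$. By Lemma 6.4, the number of queries is at most $N/2+\Lambda\le N$. ∎

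**Lemma 6.2 (Accuracy of a level).** Outside $2kTJ+4J^2$ exceptions, and on $\mathcal E$ in the network case, there are numbers $b_{j,t}\ge0$ such that, for all $j$,

$$\|\widehat{\mathbf h}_{j,t}-\mathbf h_t\|_\infty\le b_{j,t}+\frac{\epsilon_j}8\qquad(t\in U_j),$$

$$Q_j:=\sum_{t\in U_j}\min\{b_{j,t},1\}^2\le16A+600\Lambda Z\epsilon_j^{-\beta}P_j.$$

*Proof for networks.* Fix $j$, and write $\epsilon=\epsilon_j$, $\eta=\eta_j$ and $\Gamma=\Gamma_\eta$. Let $I_t$ indicate a query by level $j$. Put $\Phi_t=D_t(0)$ and $\bar F_t(v)=F_t(0)+\Phi_tv$.

We introduce two auxiliary sequences. Both are reset to zero at the start of each phase, and both are updated when $I_t=1$:

$$v\leftarrow v-\Gamma(\Phi_t)(\bar F_t(v)-\mathbf e_{y_t}),\qquad\bar v\leftarrow\bar v-\Gamma(\Phi_t)(\bar F_t(\bar v)-\mathbf h_t).$$

Let $w_t,v_t,\bar v_t$ be the values of $w_j,v,\bar v$ at the start of round $t$. Define

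$$b_{j,t}=\|\bar F_t(\bar v_t)-\mathbf h_t\|_\infty.$$

*(i) Linearization.* We use the quantities $B$ and $\zeta$ of Section 6.3. By Lemma 6.5(1), the update of $v$ is a nonexpansive affine map. By Lemma 6.5(3), its constant term has norm at most $B/(2T)$. Hence $\|v_t\|\le B/2$.

At any $w$ with $\|w\|\le B$, the network update differs from this affine map, up to sign, by

$$\Gamma(D_t(w))\big(F_t(w)-\bar F_t(w)\big)+\big(\Gamma(D_t(w))-\Gamma(\Phi_t)\big)\big(\bar F_t(w)-\mathbf e_{y_t}\big).$$

This vector has norm at most $\zeta/2+\zeta(B/T+\sqrt kB)\le2\sqrt kB\zeta$. By induction over the updates, $\|w_t-v_t\|\le2T\sqrt kB\zeta=1/(50T)$ and $\|w_t\|\le B$. Therefore

$$\|F_t(w_t)-\bar F_t(v_t)\|_\infty\le\zeta+\frac1{50T}\le\frac1{32T}\le\frac\epsilon{16}.$$

*(ii) Label noise.* Condition on $\theta_0$, all instances, all pairs $(o_t,\upsilon_t)$, and the labels of the rounds with $o_t<j$. The gates affect neither routing nor training. By induction over the levels, this conditioning therefore fixes $U_j$, the phases of level $j$, and its query rounds. For the rounds with $o_t=j$, the vectors $\mathbf e_{y_t}-\mathbf h_t$ remain independent and centered.

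Fix $t\in U_j$ and a row $\varphi$ of $\Phi_t$. Let $t_1<\dots<t_n$ be the earlier query rounds of the current phase. Define vectors backwards by

$$z_n=\varphi,\qquad z_{l-1}=(\mathbf I-\Gamma(\Phi_{t_l})\Phi_{t_l})z_l,\qquad c_l=\Gamma(\Phi_{t_l})^\top z_l.$$

They are fixed by the conditioning. The matrices $\mathbf I-\Gamma(\Phi)\Phi$ are symmetric, so unrolling the two recursions gives

$$\langle\varphi,v_t-\bar v_t\rangle=\sum_{l=1}^n\langle c_l,\mathbf e_{y_{t_l}}-\mathbf h_{t_l}\rangle.$$

Lemma 6.5(1) gives $\|c_l\|^2\le\frac\eta2(\|z_l\|^2-\|z_{l-1}\|^2)$, and hence $\sum_l\|c_l\|^2\le\eta/2$. The $l$-th summand ranges over an interval of length at most $\sqrt2\|c_l\|$. By Hoeffding's inequality,

$$\mathbb P\big(|\langle\varphi,v_t-\bar v_t\rangle|>\epsilon/16\big)\le2\exp\Big(-\frac{2\epsilon^2}{256\eta}\Big)=2e^{-\Lambda}.$$

A union bound over rows, rounds and levels costs $2kTJ$ exceptions. Together with (i), this proves the first claim.

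*(iii) Bias.* Now condition instead on $\theta_0$, all instances and all labels. This fixes the comparator. Use the filtration generated by the pairs $(o_t,\upsilon_t)$. The visits, the phases and $b_{j,t}$ are predictable, and $I_t$ has conditional mean $p=p_s$ at each visit of phase $s$.

The second claim is trivial if $U_j$ is empty or $S^2>T$. Otherwise $\|w^*\|\le B$. The vectors $\mathbf a_t=\bar F_t(w^*)-\mathbf h_t$ then satisfy $\|\mathbf a_t\|\le2S$ and $\sum_t\|\mathbf a_t\|^2\le2A+2T\zeta^2$.

Summing over one phase, apply Lemma 6.4, then Lemma 6.5(2), then Lemma 6.4 again:

$$\begin{aligned}p\sum\min\{b_{j,t},1\}^2&\le2\sum I_tb_{j,t}^2+4\Lambda\\&\le4S^2/\eta+4\sum I_t\|\mathbf a_t\|^2+4\Lambda\\&\le4S^2/\eta+8p\sum\|\mathbf a_t\|^2+20S^2\Lambda.\end{aligned}$$

This costs two exceptions for each level and phase. Dividing by $p$ and summing over phases gives $Q_j\le16A+1+532\Lambda S^2\epsilon^{-2}P_j$, which proves the claim.

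*Proof for oracles.* Take $b_{j,t}=\|\widehat{\mathbf h}_{j,t}-\mathbf h_t\|$. Within a phase, put

$$X_t=I_t\big(\|\widehat{\mathbf h}_{j,t}-\mathbf e_{y_t}\|^2-\|\mathbf h_t-\mathbf e_{y_t}\|^2\big).$$

Then $|X_t|\le2$. Given the instances and the past, $X_t$ has mean $pb_{j,t}^2$ and second moment at most $8pb_{j,t}^2$. Lemma 6.4, applied to $-X_t$ with $\lambda=1/16$, gives

$$p\sum b_{j,t}^2\le2\sum X_t+32\Lambda\le2\,\mathrm{Reg}+32\Lambda.$$

Divide by $p$ and sum over phases. ∎

**Lemma 6.3 (Gates).** Outside $4J^2$ exceptions, for every $j<J$,

$$\sum_{t\in U_{j+1}}\pi_{j,t}\gamma_{j,t}\ge\max\Big\{0,\sum_{t\in U_{j+1}}(\gamma_{j,t}-3\epsilon_j)\Big\}-\frac{12\Lambda P_j}{\epsilon_j}.$$

*Proof.* Fix a phase of level $j$, with query probability $p$ and query indicators $I_t$. Sums run over the rounds of this phase that lie in $U_{j+1}$. Put

$$d_t=\mathbf e_{i_{j,t}}[y_t]-\mathbf q_{j+1,t}[y_t]-\epsilon_j,\qquad\lambda=\epsilon_j/4,$$

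and drop the index $j$. Both $|d_t|$ and $|d_t-\epsilon|$ are at most $2$.

An update multiplies $V$ by $1+\lambda d_t$ and multiplies $1+V$ by $1+\lambda\pi_td_t$. For $|x|\le1/2$, we have $x-x^2\le\log(1+x)\le x$. Since $\lambda d_t^2\le\epsilon$, it follows that

$$\lambda\sum I_t\pi_td_t\ge\log\frac{1+V_{\rm end}}2\ge\max\Big\{0,\lambda\sum I_t(d_t-\epsilon)\Big\}-\log2.$$

Given the instances and the past, $I_t$ and $d_t$ are independent, with means $p$ and $\gamma_t-\epsilon$. Apply Lemma 6.4 with this $\lambda$ to $I_t\pi_td_t$ and to $-I_t(d_t-\epsilon)$. Their conditional second moments are at most $4p\pi_t$ and $4p$, so

$$\sum I_t\pi_td_t\le p\sum\pi_t\gamma_t+\frac\Lambda\lambda,\qquad\sum I_t(d_t-\epsilon)\ge p\sum(\gamma_t-3\epsilon)-\frac\Lambda\lambda.$$

Combining these inequalities gives

$$\sum\pi_t\gamma_t\ge\max\Big\{0,\sum(\gamma_t-3\epsilon)\Big\}-\frac{3\Lambda}{\lambda p}.$$

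Summing over phases completes the proof. ∎

### 6.3 Ancillary Lemmas

**Lemma 6.4.** Let $X_1,\dots,X_T$ be adapted, with $|X_t|\le1/\lambda$, and let $\mathbb E_t$ denote expectation given the past. Outside one exception,

$$\sum X_t\le\sum\mathbb E_tX_t+\lambda\sum\mathbb E_tX_t^2+\Lambda/\lambda.$$

If $X_t\in[0,c]$, each of the following holds outside one exception:

$$\sum X_t\le2\sum\mathbb E_tX_t+c\Lambda,\qquad\sum\mathbb E_tX_t\le2\sum X_t+4c\Lambda.$$

*Proof.* Since $e^x\le1+x+x^2$ for $x\le1$, the process $\exp\sum(\lambda X_t-\lambda\mathbb E_tX_t-\lambda^2\mathbb E_tX_t^2)$ is a supermartingale. Markov's inequality gives the first claim. For the others, use $X_t$ with $\lambda=1/c$, and $-X_t$ with $\lambda=1/(2c)$. ∎

**Lemma 6.5.** Let $0<\eta\le1$ and $\Gamma=\Gamma_\eta$.

1. For all $D$ and $z$, $\|(\mathbf I-\Gamma(D)D)z\|^2\le\|z\|^2-\frac2\eta\|\Gamma(D)^\top z\|^2$.
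2. Suppose the rows of each $\Phi_t$ have norm at most $1$. Starting from $v=0$, run $v\leftarrow v-\Gamma(\Phi_t)\mathbf r_t$ on any set of rounds, where $\mathbf r_t=\bar F_t(v)-\mathbf z_t$ and the targets $\mathbf z_t$ are arbitrary. Then, for every $w^*$, summing over these rounds,
$$\sum\|\mathbf r_t\|_\infty^2\le2\|w^*\|^2/\eta+2\sum\|\bar F_t(w^*)-\mathbf z_t\|^2.$$
3. For all $D$ and $D'$, $\|\Gamma(D)\|\le\sqrt\eta/2$ and $\|\Gamma(D)-\Gamma(D')\|\le\frac54\eta\|D-D'\|$.

*Proof.* Let $M=(\mathbf I+\eta DD^\top)^{-1}$, so that $\Gamma(D)^\top\Gamma(D)=\eta(M-M^2)$. For $\mathbf r=Dz+\mathbf a$, expanding the square gives

$$\|z-\Gamma(D)\mathbf r\|^2=\|z\|^2-\eta\,\mathbf r^\top M\mathbf r-\eta\|M\mathbf r\|^2+2\eta\,\mathbf a^\top M\mathbf r.$$

Part 1 follows by taking $\mathbf a=0$ and using $M^2\preceq M$.

For part 2, take $D=\Phi_t$, $z=v-w^*$ and $\mathbf a=\bar F_t(w^*)-\mathbf z_t$. The last two terms sum to at most $\eta\|\mathbf a\|^2$. By Cauchy–Schwarz,

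$$\mathbf r[i]^2\le(M^{-1})_{ii}\,\mathbf r^\top M\mathbf r\le2\,\mathbf r^\top M\mathbf r.$$

The claim follows by telescoping.

For part 3, the singular values of $\Gamma(D)$ have the form $\eta x/(1+\eta x^2)\le\sqrt\eta/2$. The second bound follows from the identity

$$\Gamma(D)-\Gamma(D')=\eta(\mathbf I+\eta D^\top D)^{-1}(D-D')^\top(\mathbf I+\eta D'D'^\top)^{-1}+\Gamma(D)(D'-D)\Gamma(D').\qquad∎$$

**Lemma 6.6** (from [9] and [2, Theorem 5]; see also [19, Lemmas B.4–B.6]). There are absolute constants $C_0,C\ge1$ with the following property. Fix $n$ unit inputs, let $m\ge\operatorname{poly}(L,\log(n/\delta'))$, and let

$$C(mL)^{-3/2}\log^{3/2}(nL^2/\delta')\le\omega\le C^{-1}L^{-6}\log^{-3}m.$$

With probability at least $1-\delta'$, for each input $\mathbf z$ and all $\theta$ with $\|\theta-\theta_0\|\le\omega$,

$$|f(\mathbf z;\theta_0)|\le C\sqrt{\log(n/\delta')},\qquad\|\nabla f(\mathbf z;\theta_0)\|\le C_0\sqrt{mL},$$

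$$|f(\mathbf z;\theta)-f(\mathbf z;\theta_0)-\langle\nabla f(\mathbf z;\theta_0),\theta-\theta_0\rangle|\le C\omega^{4/3}L^3\sqrt{m\log m},$$

$$\|\nabla f(\mathbf z;\theta)-\nabla f(\mathbf z;\theta_0)\|\le C\omega^{1/3}L^{7/2}\sqrt{m\log m}.$$

*The event $\mathcal E$.* Put $B=T(1+C\sqrt{k\Lambda})$ and $\zeta=1/(100T^2\sqrt kB)$. Let $\mathcal E$ be the event that, for every $t$:

- the rows of $\Phi_t$ have norm at most $1$, and $1+\|F_t(0)\|\le B/T$;
- for all $\|w\|\le B$, we have $\|F_t(w)-\bar F_t(w)\|\le\zeta$ and $\|D_t(w)-\Phi_t\|\le\zeta$.

This event depends only on $\theta_0$ and the instances. Apply Lemma 6.6 to the $Tk$ contexts, with $\delta'=\delta/2$ and $\omega=B/(C_0\sqrt{mL})$. Both errors in the second item are then at most $\operatorname{poly}(B,k,L)\,m^{-1/6}\sqrt{\log m}$. Under Assumption 4.1, it follows that $\mathbb P(\mathcal E)\ge1-\delta/2$.

## 7 Proofs of Corollaries 4.1 and 4.2

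*Proof of Corollary 4.1.* We have $\|w^*\|\le C_0\sqrt L\nu$ and $S^2=O(1+L\nu^2+\mu_\infty)$. We may assume $\|w^*\|^2\le T$, since otherwise the claim is trivial. Put $Y'=L\nu^2+\mu+\Lambda$ and $\beta_t=1-\max_i\mathbf h_t[i]$.

For the analysis only, run the recursion of Lemma 6.5(2) on all rounds, with $\eta=1$ and targets $\mathbf e_{y_t}$. Whenever its top class is wrong, $\|\mathbf r_t\|_\infty\ge1/2$. On $\mathcal E$, it therefore makes $O(Y')$ mistakes.

Its conditional probability of a mistake in round $t$ is at least $\beta_t$. Lemma 6.4 thus gives

$$\sum_t\beta_t=O(Y').$$

In particular, a constant Bayes error forces $L\nu^2+\mu=\Omega(T)$ for large $T$.

Next, $\|\mathbf e_{y_t}-\mathbf h_t\|^2\le2$, and its conditional mean is $1-\|\mathbf h_t\|^2\le2\beta_t$. A second use of Lemma 6.4 gives

$$A\le2\mu+2\sum_t\|\mathbf e_{y_t}-\mathbf h_t\|^2=O(Y').$$

Finally, $\operatorname{gap}(\mathbf h_t)\ge1-2\beta_t$, so $T_{1/2}\le4\sum_t\beta_t=O(Y')$. In (4.1), use the first entry of the minimum for $u\le1/2$ and the second for $u=1$. ∎

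*Proof of Corollary 4.2.* Up to constants, the three terms inside $\mathfrak r$ can be treated separately. Balancing $u^{1+\alpha}$ against $a/u$ gives $u=a^{1/(2+\alpha)}$. Balancing it against $S^2/(Tu^3)$ gives $u=(S^2/T)^{1/(4+\alpha)}$.

The third term is $S^2u^{\alpha-3}/N$. For $\alpha\le3$, it is nonincreasing and meets $u^{1+\alpha}$ at $u=(S^2/N)^{1/4}$. For $\alpha>3$, it is increasing, and the supremum is attained at $u=1$.

Under a hard margin, only $u\ge\epsilon$ contributes. The second entry of the minimum then has order $S^2/(Nu^3)\le u$, and it is largest at $u=\epsilon$. ∎

## 8 Proof of Theorem 4.2

On unit inputs with inner product $x$, the NTK is $\kappa(x)=(\Theta_L(x)+\Sigma_L(x))/2$ [9]. It is defined by

$$\Theta_1=\Sigma_1=x,\qquad\Sigma_{l+1}=\kappa_1(\Sigma_l),\qquad\Theta_{l+1}=\Theta_l\,\kappa_0(\Sigma_l)+\Sigma_{l+1},$$

where $\kappa_0(x)=\frac12+\frac1\pi\arcsin x$ and $\kappa_1(x)=\frac1\pi+\int_0^x\kappa_0$.

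All these power series have nonnegative coefficients, and the linear coefficient of $\kappa$ is at least $2^{-L}$. Hence $\kappa(x)-2^{-L}x$ is a positive semidefinite kernel. It follows that

$$\|\langle\mathbf v,\cdot\rangle\|_{\mathcal H}^2\le2^L\|\mathbf v\|^2.\tag{8.1}$$

### 8.1 Upper bound

Taking $u=1$ gives $T\mathfrak r\ge\min\{T,S^2\}\ge1$. We may therefore assume $C_0^2LS^2\le T$.

Let $\mathbf H$ be the NTK matrix of the $Tk$ contexts. Let $\Phi$ stack the matrices $\Phi_t$, and put $\widehat{\mathbf H}=C_0^2L\,\Phi\Phi^\top$. By [3, Theorem 3.1], in the form of [19, Lemma B.1], each entry of $\widehat{\mathbf H}-\mathbf H$ is at most $\varepsilon$ in absolute value with probability $1-\delta'$, once $m\ge\operatorname{poly}(L,1/\varepsilon,\log(1/\delta'))$.

Combining this with Lemma 6.4, with probability at least $1-\delta$,

$$\|\widehat{\mathbf H}-\mathbf H\|\le1,\qquad\sum_t\|\mathbf g(\mathbf x_t)-\mathbf h_t\|^2\le2Ta+S^2\Lambda,\qquad T_u\le2T\psi(u)+\Lambda\quad(u\in\mathcal U).$$

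Let $\mathbf g\in\mathbb R^{Tk}$ stack the values of $g$. The reproducing property gives

$$\mathbf g\mathbf g^\top\preceq S^2\mathbf H\preceq S^2(\widehat{\mathbf H}+\mathbf I).$$

Hence the minimum-norm solution of $\mathbf g=C_0\sqrt L\,\Phi v+\mathbf z$ satisfies $\|v\|^2+\|\mathbf z\|^2\le S^2$.

Take $w^*=C_0\sqrt L\,v$. Since $\chi=1$, we have $F_t(0)=0$. On $\mathcal E$, this comparator therefore has size $O(\sqrt LS)$ and approximation error $O(Ta+S^2\Lambda)$. Each minimum in (4.1) is then at most $\Lambda+O(L\Lambda T\mathfrak r)$, and Theorem 4.1 gives the claim. ∎

### 8.2 Lower bound

Fix $u\in(0,1]$, a mass $0<\tau\le\psi(u)$, and integers $s,b\ge1$. Put $M=sb$, and take orthonormal vectors $\mathbf e_\circ,\mathbf e_0,\mathbf e_1,\dots,\mathbf e_M$.

The point $\mathbf e_\circ$ has mass $1-\tau$ and always has label $1$. Each point $\mathbf z_l=(\mathbf e_0+\mathbf e_l)/\sqrt2$, for $l\in[M]$, has mass $\tau/M$. At $\mathbf z_l$, classes $1$ and $2$ have probabilities $\frac{1+u}2$ and $\frac{1-u}2$. These two probabilities are exchanged if $l$ belongs to a set $\mathcal F$ of *flipped* points. Every such distribution obeys the profile $\psi$.

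The class probabilities are linear in the instance, with weight vectors

$$\mathbf v_1=\mathbf e_\circ+\frac{1+u}{\sqrt2}\mathbf e_0-\sqrt2u\sum_{l\in\mathcal F}\mathbf e_l,\qquad\mathbf v_2=\frac{1-u}{\sqrt2}\mathbf e_0+\sqrt2u\sum_{l\in\mathcal F}\mathbf e_l,$$

and zero weights for the other classes. By (8.1), their squared NTK norm is at most

$$2^L(3+4u^2|\mathcal F|).\tag{8.2}$$

To choose $\mathcal F$ at random, split $[M]$ into $s$ blocks of size $b$. Independently in each block, flip nothing with probability $1/2$, and otherwise flip one uniformly chosen point.

**Lemma 8.1.** Let $n=\min\{N,T\tau\}$. If $M\ge128u^2n$, then $\mathbb E\,\mathbf R_T\ge Tu\tau/(4b)$, on average over $\mathcal F$.

*Proof.* Given $\mathcal F$, assign each point an independent i.i.d. list of labels, which successive queries read in order. Fix a round $t$. Let $N_l$ be the number of earlier queries at $\mathbf z_l$, and let $\hat y_l$ be the class that would be predicted there in round $t$. Then $\sum_l\mathbb EN_l\le n$.

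Fix $l$. Let $\mathbb P_0$ be the law given that its block has no flip, and let $\mathbb P_l$ be the law given that $l$ is flipped. The two laws differ only in the list of $l$.

Put $r=\lfloor1/(16u^2)\rfloor$. The event $\{N_l\le r,\ \hat y_l=1\}$ depends on that list only through its first $r$ entries. The Hellinger affinity between the two laws of one entry is $\sqrt{1-u^2}$. For $r$ entries, the total variation distance is therefore at most

$$\sqrt{1-(1-u^2)^r}\le u\sqrt r\le1/4.$$

Consequently,

$$\mathbb P_l(\hat y_l=1)\ge\mathbb P_0(\hat y_l=1)-\mathbb P_0(N_l>r)-\tfrac14.$$

Markov's inequality gives $\mathbb P_0(N_l>r)\le2\,\mathbb P(N_l\ge r+1)\le32u^2\,\mathbb EN_l$. The probability that $\hat y_l$ is not the Bayes class is thus at least

$$\frac12\mathbb P_0(\hat y_l\ne1)+\frac1{2b}\mathbb P_l(\hat y_l=1)\ge\frac1{2b}\Big(\frac34-32u^2\,\mathbb EN_l\Big).$$

These probabilities sum over $l$ to at least $M/(4b)$. Each error adds at least $u\tau/M$ to the excess risk of round $t$. Summing over $t$ proves the lemma. ∎

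We apply the lemma twice. Cases with $\tau=0$ are trivial and are omitted.

*Estimation error.* Take

$$\tau=\psi(u),\qquad s=\min\{\lfloor2^{-L}S^2/(8u^2)\rfloor,\,128T\},\qquad b=\lceil128u^2n/s\rceil.$$

Since $S^2\ge2^{L+3}$, we have $s\ge1$, and (8.2) is at most $S^2$. All the distributions thus belong to $\mathcal P(S,0,\psi)$.

Moreover, $M\le256T$ and $b\le1+2^{L+11}u^4n/S^2$. Since $\tau/n=\max\{\psi(u)/N,1/T\}$, Lemma 8.1 gives

$$\mathbb E\,\mathbf R_T\ge\frac{2^{-L}T}C\min\Big\{u\psi(u),\ \frac{S^2}{u^3}\Big(\frac1T+\frac{\psi(u)}N\Big)\Big\}.\tag{8.3}$$

*Approximation error.* Take $\tau=\min\{\psi(u),a/(2u^2)\}$, $s=128T$ and $b=1$. Let $g$ be the linear model with no flips. It has norm at most $S$, pointwise error at most $\sqrt2u\le S$, and mean squared error at most $2u^2\tau\le a$. Lemma 8.1 gives

$$\mathbb E\,\mathbf R_T\ge\frac T8\min\{u\psi(u),\,a/u\}.\tag{8.4}$$

For nonnegative numbers, $\min\{x,y+z\}\le\min\{x,y\}+\min\{x,z\}$. Choose $u$ attaining at least half of the supremum in $\mathfrak r$. Then the right side of (8.3) or (8.4) is at least $2^{-L}T\mathfrak r/C$. Some fixed $\mathcal F$ has regret at least the average, which proves the theorem. ∎

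### 8.3 Well-conditioned NTK matrices

We now justify Remark 4.2. Take $k=2$. In the instances used for (8.3), replace $\mathbf x$ by $(\mathbf x,\mathbf e_\iota)/\sqrt2$, where $\iota$ is independent and uniform on $[T^3]$. A learner could generate $\iota$ itself, so (8.3) still holds.

With probability at least $1-1/T$, the $T$ indices are distinct. The Gram matrix of the contexts is then at least $\mathbf I/2$, so $\mathbf H\succeq2^{-L-1}\mathbf I$. The class probabilities remain linear, and their stacked vector satisfies $\mathbf h^\top\mathbf H^{-1}\mathbf h\le2S^2$.

The same argument covers a network with one output per class, as in [7], with different constants. Its NTK is block diagonal, and each block is a positive combination of $\Theta_L$ and $\Sigma_L$.

For fixed $S$ and $L$, a regret bound of $\widetilde O(T^{1/(2+\alpha)})$ at confidence $\delta=1/T$ would imply the same bound in expectation on these instances. This contradicts the bound $\Omega(T^{3/(4+\alpha)})$ given by (8.3) with $\psi(u)=u^\alpha$. ∎
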